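\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ei}{\mathbb E_\infty}
\newcommand{\Pinf}{\mathbb P_\infty}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\ind}{\mathbf 1}
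\newcommand{\ep}{\epsilon}

\title{Conditions for the Existence and Fluid Approximation of Moments in Polling Systems with Renewal Arrivals and Non-Branching Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study long-run moments of the queue lengths at polling epochs in a system with a fixed polling table, renewal arrivals, independent service and switchover times, and load below one. These are the steady-state moments whenever a steady state exists. The policy need not be of branching type, but it must satisfy a capacity condition: a long queue receives more services per cycle than its mean demand. Suppose that the server, on finding $x$ customers at a given queue, serves on the order of $x^\gamma$ of them, where $0\le\gamma\le1$. We prove that this queue has a finite moment of real order $\alpha\ge\gamma$ if all service and switchover times have finite moments of order $\alpha+1-\gamma$. The condition is also necessary, except possibly for the queue's own service time when its service is not of gated type. With at least two queues, the queue lengths have all moments if and only if the service and switchover times do.

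We then let the switchover times grow, under monotone quota policies with enough capacity and a unique fluid equilibrium. These include the binomial-exhaustive, binomial-gated and base-stock policies. If the service times have moments of order $\alpha+1-\gamma$, the fluid approximation of the $\alpha$th moment is asymptotically exact if and only if the scaled switchover times converge in mean of that order. The interarrival times need only a finite mean throughout.
\end{abstract}

\section{Introduction}

In a polling system several queues share one server, which loses time whenever it moves between them. The queue lengths that the server finds on arrival determine how long it stays, and their moments are basic inputs to delay and cost calculations. Exact analysis is largely confined to Poisson arrivals and to policies with the branching property of \citet{Resing}. Outside this class it is less clear which moments are finite and how they can be approximated.

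\citet{HDP} studied both questions for Poisson arrivals and the binomial-exhaustive policy (BEP). Their Theorem 4.1 shows that all moments at polling epochs are finite if the moment generating functions of the service times are finite near zero and those of the switchover times are finite everywhere. Their Theorem 5.2 characterizes the finiteness of the second moment. Their Theorem 6.1 shows that the scaled moments approach powers of a fluid equilibrium as the switchover times grow, again under exponential assumptions for orders above two. They propose the same approximation as a heuristic for other policies, and support it by simulations of the binomial-gated policy (BGP) and the non-branching base-stock policy (BSP).

In this paper we treat both questions for renewal arrivals and without the branching property. For each queue, the answer is governed by one number, the \emph{service exponent} $\gamma\in[0,1]$, which describes how the number of services in a visit grows with the queue length. A moment of order $\alpha$ of that queue corresponds to moments of order $\alpha+1-\gamma$ of the service and switchover times.

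\subsection{Background and Related Literature}

With Poisson arrivals and a branching-type policy, the embedded queue process is a multitype Galton--Watson process with immigration \citep{Resing}. \citet{Szucs} and \citet{KW} showed that, in the subcritical case, the stationary law of such a process has a finite moment of order $\alpha\ge1$ if the offspring and immigration laws do, with a converse for the types that occur. Together with classical facts on busy periods, this already removes the exponential assumptions from Theorem 4.1 of \citet{HDP}. We do not claim that special case as new. The branching representation is, however, lost with renewal arrivals, with limited service, and in general under BSP.

For general policies with Poisson arrivals, \citet{AKL} gave sufficient conditions for ergodicity and geometric ergodicity, and \citet{FJ} found the stability region for monotone policies. \citet{DM} used fluid limits to bound time-average moments in networks with renewal input, including a polling model. Their sufficient conditions ask for one extra moment of the interarrival and service times, and for regularity of the interarrival laws. The loss of one moment goes back to \citet{KiW}. At polling epochs we find that the loss is $1-\gamma$. For gated and exhaustive service with Poisson arrivals, regularly varying waiting-time tails were obtained by \citet{BDR}.

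Limits for large switchover times were derived for Poisson arrivals by \citet{vdM}, \citet{Olsen}, \citet{Winands} and \citet{HDPb}. Following \citet{Winands}, \citet[Conjecture 4.2]{BBW} conjectured that a cyclic system with renewal arrivals also becomes deterministic as its deterministic switchover times grow.

Several of our tools are borrowed. Drift criteria for moments are classical \citep{Tweedie}, and they suggest the order $\alpha+1-\gamma$ for a one-dimensional chain with drift $-x^\gamma$. The use of truncated residual interarrival times in test functions follows \citet{BDM}. Our quadratic form is in the spirit of the pseudo-conservation law of \citet{BG}, and our conditions on quotas are fluid versions of the monotonicity and contraction properties of \citet{LSB}. The main new step is a pair of matching bounds for an individual queue, which hold uniformly in the scale of the switchover times.

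\subsection{Summary of Our Contribution}

All results assume load below one, a positive mean total switchover time, and the capacity condition in Assumption~\ref{as:cap}.

\medskip\noindent{\bf Conditions for the existence of each moment.}
A queue with exponent $\gamma$ has a finite moment of order $\alpha\ge\gamma$ if the service and switchover times have finite moments of order $\alpha+1-\gamma$. This holds even when other queues have infinite $\alpha$th moments. The condition is necessary for every switchover time and for the service times of all other queues. It is also necessary for the queue's own service time if the queue is of gated type (Theorem~\ref{thm:exist}). With at least two queues, this gives necessary and sufficient conditions for the whole system, including one for the existence of all moments that requires no exponent (Corollary~\ref{cor:exist}).

\medskip\noindent{\bf The order of the tail.}
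Suppose that the sum $\Pi$ of the service and switchover tails is regularly varying with index below $-1$. Then the heaviest tail of the queue at its own polling epochs has exact order $x^{1-\gamma}\Pi(x)$. For a queue that is not of gated type, we require that $\Pi$ keep its order when the queue's own service time is omitted (Theorem~\ref{thm:tail}).

\medskip\noindent{\bf Necessary and sufficient condition for the fluid approximation.}
For quota policies with enough capacity and a unique fluid equilibrium, the scaled queue lengths converge to that equilibrium when the scaled switchover times converge to their means. Given service-time moments of order $\alpha+1-\gamma$, we determine exactly when the $\alpha$th moments converge (Theorem~\ref{thm:approx}). This justifies the heuristic of \citet{HDP} for the queue lengths under BGP and BSP. It also proves the conjecture of \citet{BBW}, read as a statement on queue lengths and visit times, for exhaustive, gated and binomial service. Under limited service the heuristic can fail even for the mean (Example~\ref{ex:fail}).

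\subsection{Notation}

We write $x\wedge y=\min\{x,y\}$, $x^+=\max\{x,0\}$, $x^0=1$ and $\E[Z;E]=\E[Z\ind_E]$. For vectors, $|x|=\sum_k|x_k|$, inequalities are componentwise, and $e_k$ is the $k$th unit vector. The letters $c$ and $C$ denote positive finite constants that may change from line to line. The relation $f\asymp g$ means that $cg\le f\le Cg$ for large arguments.

\subsection{Organization}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:bounds} proves the two bounds. They are applied to existence and tails in Section~\ref{sec:exist}, and to large switchover times in Section~\ref{sec:approx}. Section~\ref{sec:concl} concludes.

\section{The Model}\label{sec:model}

The queues are indexed by $\cK=\{1,\dots,K\}$. Arrivals to queue $k$ form a renewal process whose generic interarrival time $U_k>0$ has finite mean $1/\lambda_k$. The service times at queue $k$ are i.i.d.\ copies of $S_k>0$, which has finite mean $1/\mu_k$. The server repeats a table of stages $\cI=\{1,\dots,I\}$, and one pass through the table is a cycle. At stage $i$ it visits queue $p(i)$ and then spends a switchover time distributed as $V_i\ge0$, with finite mean $s_i$. All these times are independent. Put $\cI_k=\{i:p(i)=k\}$, $\rho_k=\lambda_k/\mu_k$ and $\brho=(\rho_k)_{k\in\cK}$. We always assume that
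\[
s:=\sum_i s_i>0\qquad\text{and}\qquad \rho:=\sum_k\rho_k<1 .
\]

Let $Q_k(t)$ be the number of customers at queue $k$, including one in service, and let $R_k(t)>0$ be the time until the next arrival there. Both are right-continuous. Stage 1 begins at time $0$. The initial state $(Q(0),R(0))$ has any law and is independent of the times above.

At the start of a visit and after each service, the server either serves one more customer, if one is present, or switches. The decision may depend on the observed past and on independent randomization. Service, switchover and interarrival times are not known in advance. There is no idling or preemption, and every visit ends because $\rho_k<1$.

The visit of stage $i$ in cycle $m$ starts at the polling epoch $A_i^{(m)}$ and ends at the departure epoch $D_i^{(m)}$. We usually omit $m$. Let $X_i=Q_{p(i)}(A_i)$ be the number of customers found, $J_i$ the number served, $B_i=D_i-A_i$ the visit time, and $\cH_i$ the observed history at $A_i$, which includes $Q(0)$. Queue $k$ is of \emph{gated type} if $J_i\le X_i$ always holds for $i\in\cI_k$.

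\paragraph{Steady state.}
In this generality there need not be a limiting distribution, so we use long-run averages. Fix a linear functional $\operatorname{Lim}$ on bounded sequences with $\liminf\le\operatorname{Lim}\le\limsup$. One exists by the Hahn--Banach theorem, and our results hold for every choice. For nonnegative random variables $Z=(Z^{(m)})_{m\ge1}$ and events $E=(E^{(m)})_{m\ge1}$, define
\[
\Ei[Z]=\sup_{L<\infty}\ \operatorname*{Lim}_{M\to\infty}\frac1M\sum_{m=1}^M\E[Z^{(m)}\wedge L],\qquad \Pinf(E)=\Ei[\ind_E].
\]
If $Z^{(m)}$ is stationary or converges in distribution, then $\Ei[Z]$ is its ordinary steady-state mean, finite or not. This covers the setting of \citet{HDP}, by their Lemma 2.1.

The functional $\Ei$ is monotone, positively homogeneous and invariant under shifts of $m$. It is additive because $(x+y)\wedge L\le x\wedge L+y\wedge L\le(x+y)\wedge2L$. The reverse Fatou lemma, applied to the truncated averages, gives
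\begin{equation}\label{eq:transfer}
\limsup_{M\to\infty}\frac1M\sum_{m=1}^M\E[Z^{(m)}\mid Q(0)]\le C\ \text{ a.s.}\quad\Longrightarrow\quad\Ei[Z]\le C .
\end{equation}

\paragraph{Scaling.}
To treat existence and approximation together, we consider a family of systems indexed by $n$ in a set of positive integers. The table and the laws of $U_k$ and $S_k$ are fixed. The policy, the initial state and the switchover times may depend on $n$. We require that $\E[V_i^n]=ns_i$ and that the variables $V_i^n/n$ be uniformly integrable. A bar denotes division by $n$, and the superscript $n$ is usually dropped. A single system is the family with $n=1$ only, for which the bars can be ignored.

\paragraph{Stability.}
The mean cycle length of a stable system is $ns/(1-\rho)$. We assume that a long queue receives more services than the mean number of arrivals in that time. Here and in Definition~\ref{def:exp}, the constants do not depend on $m$ or $n$.

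\begin{assumption}[capacity]\label{as:cap}
There are $x_0<\infty$ and $d_i\ge0$ such that
\[
\E[\bar J_i\wedge x_0\mid\cH_i]\ge d_i\ \text{ on }\{\bar X_i\ge x_0\}\quad(i\in\cI),
\qquad \sum_{i\in\cI_k}d_i>\frac{\lambda_ks}{1-\rho}\quad(k\in\cK).
\]
\end{assumption}

\begin{definition}[service exponent]\label{def:exp}
Queue $k$ has exponent $\gamma_k\in[0,1]$ if there are $c,C>0$ and $x_1\ge1$ such that, on $\{\bar X_i\ge x_1\}$,
\begin{align}
\E[\bar J_i\wedge\bar X_i\mid\cH_i]&\le C\bar X_i^{\gamma_k}\quad\text{for every }i\in\cI_k,\label{eq:expU}\\
\E[\bar J_i\wedge\bar X_i\mid\cH_i]&\ge c\bar X_i^{\gamma_k}\quad\text{for one fixed }i\in\cI_k.\label{eq:expL}
\end{align}
\end{definition}

\begin{example}\label{ex:policies}
Take $n=1$. Different queues may use different rules from this list.
\begin{enumerate}[(a)]
\item Under BEP the server draws a binomial$(X_i,r_i)$ number and serves until the queue has fallen by that number. Under BGP it serves that number of customers. In both cases $\sum_{i\in\cI_k}r_i>0$ is required, and $r_i=1$ gives exhaustive and gated service, respectively. Under BSP the server works until the queue is at or below a level $Y_i$. For all three policies Assumption~\ref{as:cap} holds and the exponent is $1$.
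\item If $J_i=\lceil X_i^\gamma\rceil$ with $0<\gamma<1$, then Assumption~\ref{as:cap} holds and the exponent is $\gamma$.
\item Under limited service, a gated or exhaustive visit is cut off after $L_i$ services. Assumption~\ref{as:cap} is then the usual stability condition $\sum_{i\in\cI_k}L_i>\lambda_ks/(1-\rho)$ \citep{FJ}, and the exponent is $0$.
\end{enumerate}
\end{example}

\section{Bounds for the Steady-State Queue Length}\label{sec:bounds}

Assumption~\ref{as:cap} holds throughout this section. The two auxiliary lemmas are proved in Section~\ref{sec:aux}.

\subsection{The Upper Bound}

For $\theta\ge0$, let $\mathscr C_\theta$ be the set of nondecreasing functions $\phi$ on $\R_+$ such that $\phi(0)=1$ and $\phi(x)/(1+x)^\theta$ is nonincreasing. Such a function is locally Lipschitz, with $\phi'(x)\le\theta\phi(x)/(1+x)$ almost everywhere. It also satisfies $\phi(ax)\le a^\theta\phi(x)$ for $a\ge1$. Put
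\[
\Lambda(\phi)=\sum_{k\in\cK}\E[(1+S_k)\phi(S_k)]+\sum_{i\in\cI}\E[(1+\bar V_i)\phi(\bar V_i)]\ \ge1 .
\]

\begin{proposition}\label{prop:upper}
For each $\theta\ge0$ there is a constant $C$ such that the following hold for all $n$, $\phi\in\mathscr C_\theta$ and $i\in\cI$.
\begin{enumerate}[(i)]
\item $\Ei[\phi(|\bar Q(A_i)|)]+\Ei[\phi(|\bar Q(D_i)|)]\le C\Lambda(\phi)$.
\item If queue $k$ has exponent $\gamma_k$, then $\Ei[\bar Q_k(A_i)^{\gamma_k}\phi(\bar Q_k(A_i))]\le C\Lambda(\phi)$.
\end{enumerate}
\end{proposition}

We follow the server through its \emph{activities}, each of which is one service or one switchover. Activity $j\ge0$ starts at time $t_j$ and has length $\xi_j$. Give it the weight $\omega_j=1/n$ if it is a service, and $\omega_j=1$ otherwise. Let $\tau_M$ be the number of activities in the first $M$ cycles.

Let $\cF_j$ contain the history up to the start of activity $j$, the residual times $R(t_j)$, and the decision that selects this activity. Given $\cF_j$, the length $\xi_j$ and the interarrival times that start after $t_j$ are independent and have their original laws.

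For $u>0$ put $\lambda_k^u=1/\E[U_k\wedge u]$ and $\rho_k^u=\lambda_k^u/\mu_k$. Then $\brho^u\downarrow\brho$ as $u\to\infty$. Define the corrected workload vector by
\[
W_k(t)=\frac{Q_k(t)+\lambda_k^u\,(u-R_k(t))^+}{n\mu_k},
\]
and write $W^j=W(t_j)$, $\Delta_j=W^{j+1}-W^j$ and $\delta_j=|\Delta_j|$. The correction is bounded, which is why no higher moments of $U_k$ are needed.

\begin{lemma}\label{lem:step}
Fix $\theta$, and fix $u$ with $|\brho^u|<1$. The following bounds are uniform in $n$ and $\phi\in\mathscr C_\theta$, and they hold for every policy.
\begin{enumerate}[(i)]
\item $\E[\Delta_j\mid\cF_j]\le(\brho^u-e_k)/(n\mu_k)$ for a service at queue $k$, and $\E[\Delta_j\mid\cF_j]\le s_i\brho^u$ for a switchover of stage $i$.
\item $\E[\delta_j\mid\cF_j]\le C\omega_j$ and $\E[\delta_j\phi(\delta_j)\mid\cF_j]\le C\omega_j\Lambda(\phi)$. Moreover, $\E[\delta_j;\delta_j>L\mid\cF_j]\le\omega_j\sigma(L)$ for a deterministic function with $\sigma(L)\to0$ as $L\to\infty$.
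\item $\E[\sum_{j<\tau_M}\omega_j\mid Q(0)]\le C(M+|\bar Q(0)|)$ for $M\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Assume that $\Lambda(\phi)<\infty$. By \eqref{eq:transfer}, it suffices to fix $Q(0)$ and bound the upper limits of the averages over $M$ cycles. Constants do not depend on $n$, $\phi$, $M$ or the initial state.

\emph{Step 1: the test function.} Consider the inner product
\[
\langle w,v\rangle=\sum_k\frac{w_kv_k}{\rho_k}+\frac1{1-\rho}\Big(\sum_kw_k\Big)\Big(\sum_kv_k\Big).
\]
It is chosen so that, for $w\in\R_+^K$,
\begin{equation}\label{eq:ip}
\langle w,\brho\rangle=\frac{|w|}{1-\rho},\qquad\langle w,\brho-e_k\rangle=-\frac{w_k}{\rho_k}.
\end{equation}
Let $H_0(w)=(1+\langle w,w\rangle)^{1/2}$, and define the positive constants
\[
c_0=\inf_{|w|\ge1}\frac{|w|}{H_0(w)},\qquad
\kappa=\min_k\Big(\frac1{\lambda_k}\sum_{i\in\cI_k}d_i-\frac s{1-\rho}\Big),\qquad
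\eta=\frac{\kappa c_0}{2s}.
\]
On $\R_+^K$ put $H(w)=H_0(w)+\eta|w|$. Its gradient is nonnegative and bounded. We can therefore fix $u$ such that $|\brho^u|<1$ and $\nabla H\cdot(\brho^u-\brho)\le\eta(1-\rho)/2$. Define
\[
F(w)=\int_0^{H(w)}\phi(x)\,dx,\qquad\psi_0(w)=\phi(H(w)),\qquad\psi_k(w)=\psi_0(w)\frac{w_k}{H_0(w)}\quad(k\in\cK).
\]
Then $\psi_k\le C\psi_0$ and $\psi_0\le CF$. Each partial derivative of $F$ is a fixed nonnegative linear combination of $\psi_0,\dots,\psi_K$. With $c_1=\eta(1-\rho)/(2\max_k\mu_k)$, Lemma~\ref{lem:step}(i) and \eqref{eq:ip} give
\begin{equation}\label{eq:drift}
\nabla F(W^j)\cdot\E[\Delta_j\mid\cF_j]\le
\begin{cases}
-\dfrac1n\Big(\dfrac{\psi_k(W^j)}{\lambda_k}+c_1\psi_0(W^j)\Big),&\text{service at queue }k,\\[3mm]
s_i\Big(\dfrac{\sum_{k\in\cK}\psi_k(W^j)}{1-\rho}+\eta\psi_0(W^j)\Big),&\text{switchover of stage }i.
\end{cases}
\end{equation}

\emph{Step 2: the error of one activity.} For $w,w'\in\R_+^K$ with $|w'-w|\le\delta$, and for $0\le k\le K$,
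\begin{equation}\label{eq:osc}
|\psi_k(w')-\psi_k(w)|\le C\Big(1\wedge\frac\delta{1+|w|}\Big)\big(\psi_0(w)+\phi(\delta)\big).
\end{equation}
Indeed, if $\delta\le(1+|w|)/2$, then $\psi_k$ has Lipschitz constant at most $C\psi_0(w)/(1+|w|)$ on the segment from $w$ to $w'$. Otherwise $H\le C\delta$ on that segment, so both values of $\psi_k$ are at most $C\phi(\delta)$. Also, since $\psi_0(w)\le C(1+|w|)^\theta$, for every $\ep>0$ we have
\begin{equation}\label{eq:small}
\frac{\psi_0(w)}{1+|w|}\le\ep\psi_0(w)+C_\ep .
\end{equation}

Let $o_j$ be the right side of \eqref{eq:osc} with $w=W^j$ and $\delta=\delta_j$. Integrating $\nabla F$ along the segment gives
\begin{equation}\label{eq:taylor}
F(W^{j+1})-F(W^j)\le\nabla F(W^j)\cdot\Delta_j+C\delta_jo_j .
\end{equation}
For $a\ge1$, the quantity $(1+\delta)(1\wedge(\delta/a))$ is at most $2\delta$. It is also at most $(1+L)\delta/a+2\delta\ind\{\delta>L\}$. Lemma~\ref{lem:step}(ii) thus yields
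\[
\E[(1+\delta_j)o_j\mid\cF_j]\le C\omega_j\Big[\psi_0(W^j)\Big(\frac{1+L}{1+|W^j|}+\sigma(L)\Big)+\Lambda(\phi)\Big].
\]
Choosing $L$ large and then using \eqref{eq:small}, we obtain for every $\ep>0$
\begin{equation}\label{eq:err}
\E[(1+\delta_j)o_j\mid\cF_j]\le\omega_j\big(\ep\psi_0(W^j)+C_\ep\Lambda(\phi)\big).
\end{equation}

\emph{Step 3: summing over cycles.} Let $\Sigma=\E\sum_{j<\tau_M}\omega_j\psi_0(W^j)$, and let $\Gamma$ be the part of $\Sigma$ that comes from services. For $0\le k\le K$, let $\Psi_k=\sum_{m\le M}\E[\psi_k(W(A_1^{(m)}))]$.

We first check that $\Sigma$ is finite. By \eqref{eq:drift}, \eqref{eq:taylor} and \eqref{eq:err}, the conditional mean change of $F$ in a service is at most $(C\Lambda(\phi)-c_1\psi_0(W^j)/2)/n$. In a switchover it is at most $C(F(W^j)+\Lambda(\phi))$. Each visit has a finite mean number of services by Lemma~\ref{lem:step}(iii). Optional stopping and Fatou's lemma now show, one visit at a time, that $F$ is integrable at every polling and departure epoch and that $\Sigma<\infty$. We may therefore take expectations in \eqref{eq:taylor}, sum over $j<\tau_M\wedge N$, drop the nonnegative final value of $F$, and let $N\to\infty$.

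Call a quantity \emph{negligible} if, for every $\ep>0$, its absolute value is at most
\[
\ep\Sigma+C_\ep\Lambda(\phi)(M+|\bar Q(0)|).
\]
We write $\mathcal E$ for any such quantity. By \eqref{eq:err} and Lemma~\ref{lem:step}(iii), $\E\sum_{j<\tau_M}(1+\delta_j)o_j$ is negligible.

Let $O^{(m)}$ be the sum of the $o_j$ over cycle $m$. The values of $\psi_k(W^j)$ within that cycle differ by at most $O^{(m)}$. Hence $\Sigma=I\Psi_0+\Gamma+\mathcal E$, and the switchover terms on the right of \eqref{eq:drift} have total mean
\begin{equation}\label{eq:sw}
\frac s{1-\rho}\sum_{k\in\cK}\Psi_k+\eta s\Psi_0+\mathcal E .
\end{equation}

Now consider a visit of stage $i$, and let $k=p(i)$. Put $\hat W=(\bar Q_l(A_i)/\mu_l)_{l\in\cK}$ and $\hat\psi=\psi_k(\hat W)\ind\{\bar X_i\ge x_0\}$, which is $\cH_i$-measurable. Then
\[
|\hat\psi-\psi_k(W(A_i))|\le\frac{C\psi_0(W(A_i))}{1+|W(A_i)|}.
\]
On $\{\bar X_i\ge x_0\}$ this follows from \eqref{eq:osc} and $|\hat W-W(A_i)|\le C$. On the complement it follows from $W_k(A_i)\le C$. By \eqref{eq:small}, the mean of this error summed over $m\le M$ is negligible. Furthermore,
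\[
\frac1n\sum_{\text{services $j$ of the visit}}\psi_k(W^j)\ \ge\ (\bar J_i\wedge x_0)\hat\psi-x_0\big(O^{(m)}+|\hat\psi-\psi_k(W(A_i))|\big).
\]
Assumption~\ref{as:cap} gives $\E[(\bar J_i\wedge x_0)\hat\psi]\ge d_i\E[\hat\psi]$. So the mean of the left side, summed over $m\le M$, is at least $d_i\Psi_k+\mathcal E$. Combining this with \eqref{eq:drift}, \eqref{eq:taylor} and \eqref{eq:sw},
\[
0\le\E[F(W^0)]-\kappa\sum_{k\in\cK}\Psi_k+\eta s\Psi_0-c_1\Gamma+\mathcal E .
\]
Since $\sum_{k\in\cK}\psi_k\ge c_0\psi_0-C$ and $\kappa c_0=2\eta s$, it follows that $\eta s\Psi_0+c_1\Gamma\le\E[F(W^0)]+\mathcal E$. Thus $\Sigma\le C\E[F(W^0)]+\mathcal E$. Taking $\ep=1/2$ gives
\begin{equation}\label{eq:main}
\limsup_{M\to\infty}\Sigma/M\le C\Lambda(\phi).
\end{equation}

\emph{Step 4: conclusion.} We have $\phi(|\bar Q|)\le C\psi_0(W)$. The value $\psi_0(W(D_i))$ appears in $\Sigma$ with weight one, and $\psi_0(W(A_i))$ differs from it by at most $O^{(m)}$. So \eqref{eq:main} proves (i).

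For (ii), let $\Xi^{(m)}$ be $1/n$ times the sum of $\phi(\bar Q_k(t_j))$ over the services $j$ at queue $k$ in cycle $m$. By \eqref{eq:main}, the averages of $\E[\Xi^{(m)}]$ have upper limit at most $C\Lambda(\phi)$. If $\bar Q_k=x$ at a polling epoch, then each of the next $\lceil nx/2\rceil$ services at queue $k$ starts with $\bar Q_k\ge x/2$. For the stage $i_0$ in \eqref{eq:expL}, this gives
\[
\Xi^{(m)}\ge2^{-\theta-1}(\bar J_{i_0}\wedge\bar X_{i_0})\phi(\bar X_{i_0}).
\]
Conditioning on $\cH_{i_0}$ proves (ii) for $i=i_0$.

For any other stage $i$, let $x=\bar Q_k(A_i^{(m)})$. Either $\bar X_{i_0}^{(m+1)}\ge x/2$, or more than $nx/2$ customers of queue $k$ are served between these two epochs. In the second case $\Xi^{(m)}+\Xi^{(m+1)}\ge(x/2)\phi(x/2)$. As $\gamma_k\le1$, in both cases
\[
x^{\gamma_k}\phi(x)\le C\Big(1+\big(\bar X_{i_0}^{(m+1)}\big)^{\gamma_k}\phi\big(\bar X_{i_0}^{(m+1)}\big)+\Xi^{(m)}+\Xi^{(m+1)}\Big).
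\]
This proves (ii).
\end{proof}

\subsection{The Lower Bound}

A long activity makes queue $k$ jump upward, and the visits to queue $k$ must undo the jump. Balancing these two effects gives the reverse inequality.

\begin{proposition}\label{prop:lower}
Suppose that queue $k$ satisfies \eqref{eq:expU}. Let $\zeta$ be any of the $\bar V_i$. For a single system, $\zeta$ may also be $S_l$ with $l\ne k$, or $S_k$ if queue $k$ is of gated type. There are $c>0$ and $y_0<\infty$ such that, for all $n$ and all nondecreasing $\varphi:\R_+\to\R_+$,
\[
\sum_{i\in\cI_k}\Ei\big[\bar X_i^{\gamma_k}\varphi(\bar X_i)\big]\ \ge\ c\,\E\big[\Phi(\lambda_k\zeta/4);\ \zeta\ge y_0\big],\qquad\text{where }\Phi(x)=\int_0^x\varphi(y)\,dy .
\]
\end{proposition}

\begin{lemma}\label{lem:tight}
Let $t$ stand for $A_i$ or $D_i$, and fix a stage $i_*$ with $s_{i_*}>0$.
\begin{enumerate}[(i)]
\item $\sup_n\Pinf(|\bar Q(t)|>a)\to0$ as $a\to\infty$.
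\item $\Pinf(R_k(t)>2ny)\le C\,\E[(U_k-ny)^+]/\E[\bar V_{i_*}\wedge y]$ for all $n$, $k$ and $y>0$.
\item For a single system and each queue $l$, there is $i\in\cI_l$ with $\Pinf(J_i\ge1)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $h(x)=\Phi(x\wedge2L)$. This function is bounded and nondecreasing, and
\begin{equation}\label{eq:h}
h(x)-h(x-z)\le z\varphi(x)\quad(0\le z\le x),\qquad h(x+z)-h(x)\ge\Phi(z\wedge L)\quad(x\le L,\ z\ge0).
\end{equation}
Regard the net change of $\bar Q_k$ in a visit $i\in\cI_k$ as a downward move of size $\bar J_i\wedge\bar X_i$ followed by an upward move. Outside these visits $\bar Q_k$ only moves upward. The resulting losses and gains of $h(\bar Q_k)$ per cycle are bounded, and their difference telescopes. They therefore have the same mean under $\Ei$.

By \eqref{eq:h} and \eqref{eq:expU}, the loss at stage $i$ has conditional mean at most $\Phi(2L)\wedge(C\bar X_i^{\gamma_k}\varphi(\bar X_i))$ given $\cH_i$. On $\{\bar X_i<x_1\}$ we use $\bar X_i\le x_1\bar X_i^{\gamma_k}$ for this. Hence
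\begin{equation}\label{eq:gain}
\Ei[\text{gain in a cycle}]\le C\sum_{i\in\cI_k}\Ei[\bar X_i^{\gamma_k}\varphi(\bar X_i)].
\end{equation}

If $\zeta=\bar V_i$, mark the switchover of stage $i$ in each cycle. If $\zeta=S_l$, mark the first service, if there is one, at the stage given by Lemma~\ref{lem:tight}(iii). The bound in Lemma~\ref{lem:tight}(ii) tends to zero as $y\to\infty$, uniformly in $n$. So there are $a,\pi>0$, independent of $n$, such that with $\Pinf$-probability at least $\pi$ the marked activity occurs and starts with $\bar Q_k\le a$ and $R_k\le na$.

Given this event, the length of the activity is distributed as $n\zeta$. Take $y_0\ge2a$ large. By the law of large numbers for renewal processes, for every value $\zeta\ge y_0$ there are at least $n\lambda_k\zeta/4$ arrivals to queue $k$ during the activity with conditional probability at least $1/2$.

These arrivals belong to an upward move that starts at or below $a$. This is also true for $\zeta=S_k$, since in a visit of gated type the upward move consists of all arrivals during the visit. For $L\ge a$, \eqref{eq:h} now gives
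\[
\Ei[\text{gain in a cycle}]\ge\frac\pi2\,\E\big[\Phi((\lambda_k\zeta/4)\wedge L);\ \zeta\ge y_0\big].
\]
Combine this with \eqref{eq:gain} and let $L\to\infty$.
\end{proof}

\subsection{Proofs of the Auxiliary Results}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $N_k$ be the number of arrivals to queue $k$ in $(t_j,t_{j+1}]$. The number of renewals in a unit interval has moments of all orders, bounded uniformly over the interval and the initial delay. By Minkowski's inequality,
\begin{equation}\label{eq:N}
\E[(1+N_k)^a\mid\cF_j,\xi_j]\le C_a(1+\xi_j)^a\qquad(a\ge1).
\end{equation}

(i) Between arrivals, $(u-R_k)^+$ grows at rate at most one. When an interarrival time $U$ starts, it drops by $U\wedge u$. Apart from a possible departure, $n\mu_kW_k$ therefore increases during the activity by at most
\[
\lambda_k^u\xi_j+\sum\big(1-\lambda_k^u(U\wedge u)\big),
\]
where the sum is over the $N_k$ interarrival times that start in $(t_j,t_{j+1}]$. By Wald's identity, the sum has mean zero given $\cF_j$ and $\xi_j$. This proves (i).

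(ii) Let $\zeta_j=\xi_j$ for a service and $\zeta_j=\xi_j/n$ for a switchover. We have $\delta_j\le C(1+\sum_kN_k)/n$. By \eqref{eq:N}, $\delta_j\le\omega_j\chi_j(1+\zeta_j)$, where $\chi_j\ge1$ has bounded conditional moments of every order given $\cF_j$ and $\xi_j$. Consequently $\phi(\delta_j)\le(2\chi_j)^\theta\phi(\zeta_j)$, and the first two bounds follow. For the third,
\[
\E[\delta_j;\delta_j>L\mid\cF_j]\le C\omega_j\E\Big[(1+\zeta_j)\Big(1\wedge\frac{1+\zeta_j}L\Big)\Bigm|\cF_j\Big].
\]
The last expectation tends to zero uniformly, by uniform integrability.

(iii) By (i), a service lowers $|W|$ in conditional mean by at least $(1-|\brho^u|)/(n\max_k\mu_k)$, and a switchover of stage $i$ raises it by at most $s_i$. Since $|W|\ge0$ and $|W^0|\le C(1+|\bar Q(0)|)$, optional stopping and monotone convergence give (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
(i) Apply Proposition~\ref{prop:upper}(i) to $\phi(x)=1+(x\wedge a)$, which lies in $\mathscr C_1$. The probability is at most $C\Lambda(\phi)/(1+a)$. This tends to zero uniformly in $n$, by uniform integrability.

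(ii) Fix $Q(0)$. The interval $[t^{(m)},t^{(m+1)}]$ contains a switchover of stage $i_*$, whose length $V$ is independent of $t^{(m)}$, $R_k(0)$ and $R_k(t^{(m)})$. If $R_k(t^{(m)})>2ny$, then $R_k>ny$ for a time at least $V\wedge ny$ in this interval.

On the other hand, each interarrival time $U$ that starts after time $0$ contributes $(U-ny)^+$ to the time during which $R_k>ny$. By \eqref{eq:N} and Lemma~\ref{lem:step}(iii), the mean number of arrivals in $M+1$ cycles is at most $Cn(M+|\bar Q(0)|)$. Applying Wald's identity within each activity, we get
\[
n\E[\bar V_{i_*}\wedge y]\sum_{m\le M}\PP\big(R_k(t^{(m)})>2ny,\ t^{(m)}\ge R_k(0)\big)\le Cn(M+|\bar Q(0)|)\,\E[(U_k-ny)^+].
\]
Since $t^{(m)}\to\infty$ almost surely, the restriction $t^{(m)}\ge R_k(0)$ does not affect the long-run average. Now use \eqref{eq:transfer}.

(iii) Suppose the claim fails. Then, for each fixed $N$, with $\Pinf$-probability one queue $l$ receives no service in $N$ consecutive cycles. By (ii), there is $y$ with $\Pinf(R_l(A_1)\le y)\ge1/2$. Given $R_l(A_1^{(m)})\le y$, the number of arrivals to queue $l$ in the next $N$ cycles tends to infinity in probability as $N\to\infty$, uniformly in $m$, because these cycles contain $N$ independent copies of $V_{i_*}$. By shift invariance, $\Pinf(Q_l(A_1)>a)\ge1/2$ for every $a$. This contradicts (i).
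\end{proof}

\section{Necessary and Sufficient Conditions for the Existence of Moments}\label{sec:exist}

This section concerns a single system.

\subsection{Moments of Every Order}

\begin{theorem}\label{thm:exist}
Suppose that Assumption~\ref{as:cap} holds and that queue $k$ has exponent $\gamma_k$. Let $\alpha\ge\gamma_k$ be real, and put $\beta=\alpha+1-\gamma_k$.
\begin{enumerate}[(i)]
\item If $\E[S_l^\beta]<\infty$ for all $l\in\cK$ and $\E[V_i^\beta]<\infty$ for all $i\in\cI$, then $\Ei[Q_k(A_i)^\alpha]<\infty$ for all $i\in\cI$.
\item If $\Ei[Q_k(A_i)^\alpha]<\infty$ for all $i\in\cI_k$, then $\E[V_i^\beta]<\infty$ for all $i\in\cI$ and $\E[S_l^\beta]<\infty$ for all $l\ne k$. If queue $k$ is of gated type, then also $\E[S_k^\beta]<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Proposition~\ref{prop:upper}(ii) with $\phi(x)=(1+x)^{\beta-1}$. For (ii), apply Proposition~\ref{prop:lower} with $\varphi(x)=x^{\beta-1}$, so that $\Phi(x)=x^\beta/\beta$.
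\end{proof}

\begin{corollary}\label{cor:exist}
Suppose that Assumption~\ref{as:cap} holds and that $K\ge2$.
\begin{enumerate}[(i)]
\item $\Ei[|Q(A_i)|^\alpha]<\infty$ for all $\alpha>0$ and all $i$ if and only if every $S_k$ and every $V_i$ has finite moments of all orders.
\item Suppose that every queue $k$ has an exponent $\gamma_k$, and let $\beta\ge1$. Then $\Ei[Q_k(A_i)^{\beta-1+\gamma_k}]<\infty$ for all $k$ and $i$ if and only if every $S_k$ and every $V_i$ has a finite moment of order $\beta$.
\item Under BEP, BGP or BSP, and for real $\alpha\ge1$, all the moments $\Ei[Q_k(A_i)^\alpha]$ are finite if and only if every $S_k$ and every $V_i$ has a finite moment of order $\alpha$. Under limited service the required order is $\alpha+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency in (i) is Proposition~\ref{prop:upper}(i). Every policy satisfies \eqref{eq:expU} with $\gamma_k=1$, so necessity follows from Proposition~\ref{prop:lower}, applied to two different queues with $\varphi(x)=x^{\alpha-1}$, $\alpha\ge1$. Part (ii) follows from Theorem~\ref{thm:exist} in the same way. Part (iii) follows from (ii) and Example~\ref{ex:policies}.
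\end{proof}

\begin{remark}
Some exception for the queue's own service time is unavoidable. For one exhaustive queue with Poisson arrivals, $Q(A_1)$ is the number of arrivals during a switchover, whatever the law of $S_1$. For the same reason, the necessity part of Theorem 5.2 in \citet{HDP} should be read with $K\ge2$. All the sufficiency statements above hold for $K=1$ as well.
\end{remark}

\subsection{The Order of the Tail}

Let $\Pi(x)=\sum_l\PP(S_l>x)+\sum_i\PP(V_i>x)$. Put $\Pi_k=\Pi$ if queue $k$ is of gated type, and $\Pi_k(x)=\Pi(x)-\PP(S_k>x)$ otherwise.

\begin{theorem}\label{thm:tail}
Suppose that Assumption~\ref{as:cap} holds and that queue $k$ has exponent $\gamma_k$. If $\Pi$ is regularly varying with index $-\nu<-1$ and $\Pi_k\asymp\Pi$, then
\[
\max_{i\in\cI_k}\Pinf(Q_k(A_i)>x)\asymp x^{1-\gamma_k}\Pi(x).
\]
\end{theorem}

\begin{proof}
Let $T(x)=\sum_{i\in\cI_k}\Ei[X_i^{\gamma_k};X_i>x]$. The function $\phi_x(y)=(1+(y\wedge x))^\nu$ lies in $\mathscr C_\nu$, and Karamata's theorem gives $\Lambda(\phi_x)\le Cx^{\nu+1}\Pi(x)$ for large $x$. Proposition~\ref{prop:upper}(ii) then yields $T(x)\le Cx\Pi(x)$.

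Next apply Proposition~\ref{prop:lower} with $\varphi(y)=\ind\{y>x\}$, so that $\Phi(y)=(y-x)^+$. Summing over the permitted choices of $\zeta$ gives $T(x)\ge cx\Pi_k(8x/\lambda_k)$ for large $x$. Hence $T(x)\asymp x\Pi(x)$.

Since $\nu>1$, there is $b>1$ with $T(bx)\le T(x)/2$ for large $x$. Therefore
\[
\tfrac12(bx)^{-\gamma_k}T(x)\le\sum_{i\in\cI_k}\Pinf(X_i>x)\le x^{-\gamma_k}T(x).\qedhere
\]
\end{proof}

\section{Asymptotic Approximation of Moments}\label{sec:approx}

We now let $n\to\infty$ under the scaling of \citet{HDP}. It implies the uniform integrability required in Section~\ref{sec:model}.

\begin{assumption}\label{as:scale}
For each $i\in\cI$, $\E[V_i^n]=ns_i$ for all $n$, and $\bar V_i^n\to s_i$ in probability as $n\to\infty$.
\end{assumption}

\subsection{Quota Policies and Their Fluid Model}

\begin{definition}[quota policy]
Each stage $i$ has a nondecreasing, $1$-Lipschitz function $f_i$ on $\R_+$ with $f_i(0)=0$. At the polling epoch, the server of system $n$ draws a quota $G_i\in\{0,\dots,X_i\}$ such that
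\begin{equation}\label{eq:quota}
\E\big[(\bar G_i-f_i(\bar X_i))^2\mid\cH_i\big]\le C\big(1+f_i(\bar X_i)\big)/n .
\end{equation}
At a \emph{gated stage} it serves $G_i$ customers. At an \emph{exhaustive stage} it serves until the queue length first equals $X_i-G_i$. The functions $f_i$, the kinds of the stages and the constant $C$ do not depend on $n$.
\end{definition}

BEP and BGP have $f_i(x)=r_ix$. BSP with levels $\lfloor nY_i\rfloor$ has exhaustive stages and $f_i(x)=(x-Y_i)^+$. Gated limited service with limits $\lfloor nL_i\rfloor$ has $f_i(x)=x\wedge L_i$. We impose the capacity condition
\begin{equation}\label{eq:fcap}
\sum_{i\in\cI_k}f_i(\infty)>\frac{\lambda_ks}{1-\rho}\qquad(k\in\cK),
\end{equation}
which is automatic for BEP, BGP and BSP. We say that queue $k$ has \emph{fluid exponent} $\gamma_k\in[0,1]$ if, as $x\to\infty$, $f_i(x)=O(x^{\gamma_k})$ for all $i\in\cI_k$ and $f_i(x)\asymp x^{\gamma_k}$ for at least one $i\in\cI_k$.

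Let $k=p(i)$. The fluid visit time is $b_i=f_i/\mu_k$ at a gated stage and $b_i=f_i/(\mu_k-\lambda_k)$ at an exhaustive stage. One stage of the fluid model is the map
\[
\cT_i(x)=x+\big(s_i+b_i(x_k)\big)(\lambda_1,\dots,\lambda_K)-\mu_kb_i(x_k)e_k,\qquad x\in\R_+^K .
\]
Put $\cT=\cT_I\circ\dots\circ\cT_1$. Following \citet{HDP}, a \emph{periodic equilibrium} (PE) consists of a fixed point $q(a_1)$ of $\cT$ and the vectors $q(a_{i+1})=\cT_i(q(a_i))$. The two lemmas of this section are proved in Section~\ref{sec:aux2}.

\begin{lemma}\label{lem:fluid}
Assume \eqref{eq:fcap}, and let $\|x\|=\sum_k|x_k|/\mu_k$.
\begin{enumerate}[(i)]
\item A PE exists.
\item If the PE is unique, then $\|\cT(x)-q(a_1)\|<\|x-q(a_1)\|$ for all $x\ne q(a_1)$.
\item The PE is unique if, for each $k$, the functions $f_i$ with $i\in\cI_k$ are all convex or all concave. This covers the four policies above.
\end{enumerate}
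\end{lemma}

\subsection{Asymptotic Moments of the Queue Length}

\begin{theorem}\label{thm:approx}
Suppose that Assumption~\ref{as:scale} holds and that the systems use a quota policy that satisfies \eqref{eq:fcap} and has a unique PE.
\begin{enumerate}[(i)]
\item For all $i\in\cI$ and $\ep>0$,
\[
\lim_{n\to\infty}\Pinf\Big(|\bar Q^n(A_i)-q(a_i)|+\big|\bar B_i^n-b_i(q_{p(i)}(a_i))\big|>\ep\Big)=0 .
\]
\item Let queue $k$ have fluid exponent $\gamma_k$. Let $\alpha\ge\gamma_k$ be positive, put $\beta=\alpha+1-\gamma_k$, and assume that $\E[S_l^\beta]<\infty$ for all $l\in\cK$. Then
\begin{equation}\label{eq:Qconv}
\lim_{n\to\infty}\Ei[\bar Q_k^n(A_i)^\alpha]=q_k(a_i)^\alpha\quad\text{for all }i\in\cI
\end{equation}
if and only if
\begin{equation}\label{eq:Vconv}
\lim_{n\to\infty}\E[(\bar V_i^n)^\beta]=s_i^\beta\quad\text{for all }i\in\cI .
\end{equation}
\end{enumerate}
\end{theorem}

The following lemma allows us to use the bounds of Section~\ref{sec:bounds}.

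\begin{lemma}\label{lem:quota}
For a quota policy satisfying \eqref{eq:fcap}, there is $n_0$ such that the family of systems with $n\ge n_0$ satisfies Assumption~\ref{as:cap}, and every queue with fluid exponent $\gamma_k$ has exponent $\gamma_k$ in this family.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
\emph{Proof of (i).} We write $o(1)$ for terms that tend to zero in $\Pinf$-probability. By Lemma~\ref{lem:tight}, $|\bar Q(A_i)|$ is tight and $R(A_i)/n=o(1)$. Tightness and \eqref{eq:quota} give $\bar G_i=f_i(\bar X_i)+o(1)$.

Let $k=p(i)$. The unused service times and the interarrival times that start after $A_i^{(m)}$ form i.i.d.\ sequences whose laws do not depend on $m$ or $n$. By the functional law of large numbers, uniformly for $t$ and $z$ in bounded sets, queue $l$ receives $n(\lambda_lt+o(1))$ arrivals in $(A_i,A_i+nt]$, and the next $\lfloor nz\rfloor$ service times at queue $k$ sum to $n(z/\mu_k+o(1))$. Performing these services consecutively lowers $\bar Q_k$ by $(1-\rho_k)z+o(1)$.

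It follows that $\bar J_i=\bar G_i/(1-\rho_k)+o(1)$ at an exhaustive stage, while $\bar J_i=\bar G_i$ at a gated stage. Since $\bar V_i=s_i+o(1)$, in both cases
\begin{equation}\label{eq:onestage}
\bar B_i=b_i(\bar X_i)+o(1),\qquad\bar Q(A_{i+1})=\cT_i(\bar Q(A_i))+o(1),
\end{equation}
where $A_{I+1}^{(m)}=A_1^{(m+1)}$. The maps $\cT_i$ are Lipschitz, so $\bar Q(A_1^{(m+1)})=\cT(\bar Q(A_1^{(m)}))+o(1)$.

Let $g(x)=\arctan\|x-q(a_1)\|$, which is bounded and Lipschitz. Shift invariance of $\Ei$ gives
\[
\Ei\big[g(\bar Q(A_1))-g(\cT(\bar Q(A_1)))\big]\to0 .
\]
By Lemma~\ref{lem:fluid}(ii), the continuous function $g-g\circ\cT$ is nonnegative and vanishes only at $q(a_1)$. It is thus bounded away from zero on every compact set that excludes $q(a_1)$. Together with tightness, this shows that $\bar Q(A_1)=q(a_1)+o(1)$. Now \eqref{eq:onestage} gives (i).

\emph{Proof of (ii).} By (i), for every $a>\max_iq_k(a_i)$,
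\begin{equation}\label{eq:trunc}
\Ei[\bar Q_k(A_i)^\alpha;\ \bar Q_k(A_i)\le a]\to q_k(a_i)^\alpha .
\end{equation}

Assume \eqref{eq:Vconv}. After discarding finitely many $n$, the variables $(\bar V_i^n)^\beta$ are uniformly integrable. Apply Proposition~\ref{prop:upper}(ii) to $\phi_a(x)=(1+x)^{\beta-1}(1+(x\wedge a))$, which lies in $\mathscr C_\beta$. We obtain
\[
\Ei[\bar Q_k(A_i)^\alpha;\ \bar Q_k(A_i)>a]\le C\Lambda(\phi_a)/(1+a).
\]
The right side tends to zero as $a\to\infty$, uniformly in $n$. With \eqref{eq:trunc}, this proves \eqref{eq:Qconv}.

Conversely, assume \eqref{eq:Qconv}, and fix $a$ as in \eqref{eq:trunc}. Then $\Ei[\bar X_i^\alpha;\bar X_i>a]\to0$ for $i\in\cI_k$. Apply Proposition~\ref{prop:lower} with $\varphi(x)=x^{\beta-1}\ind\{x>a\}$, so that $\Phi(x)=(x^\beta-a^\beta)^+/\beta$. It shows that $\E[\bar V_i^\beta;\bar V_i>a']\to0$ for all $i\in\cI$ and a sufficiently large fixed $a'$. Since $\bar V_i\to s_i$ in probability, \eqref{eq:Vconv} follows.
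\end{proof}

\begin{corollary}\label{cor:approx}
Suppose that Assumption~\ref{as:scale} holds and that each queue uses BEP, BGP or BSP with levels $\lfloor nY_i\rfloor$. Then the PE is unique and the conclusion of Theorem~\ref{thm:approx}(i) holds. If $\alpha\ge1$ and $\E[S_l^\alpha]<\infty$ for all $l$, then for each $k$, \eqref{eq:Qconv} holds if and only if $\E[(\bar V_i^n)^\alpha]\to s_i^\alpha$ for all $i$.
\end{corollary}

\begin{proof}
Every $f_i$ is convex and every queue has fluid exponent $1$. Apply Lemma~\ref{lem:fluid} and Theorem~\ref{thm:approx}.
\end{proof}

For a cyclic table and $V_i^n=ns_i$, the corollary gives the deterministic limit of the queue lengths and visit times conjectured by \citet{BBW}, for any mixture of exhaustive, gated and binomial service. Only finite means are needed. If the service times have finite variances, the cases $\alpha=1,2$ show that the squared coefficient of variation of a queue at its own polling epoch tends to zero. This is the quantity used to test the conjecture numerically in that paper.

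\begin{example}[failure of the approximation for the mean]\label{ex:fail}
Let the service times be bounded. Let $\bar V_i^n$ equal $s_i(1-1/n)+ns_i$ with probability $n^{-2}$, and $s_i(1-1/n)$ otherwise. Assumption~\ref{as:scale} holds and each $V_i^n$ is bounded, but $\E[(\bar V_i^n)^2]\to2s_i^2$.

Under BEP the scaled mean queue lengths converge to the PE, by Corollary~\ref{cor:approx}. Under gated limited service satisfying \eqref{eq:fcap}, the scaled queue lengths still converge in probability to the PE of that policy. However, now $\gamma_k=0$, so $\alpha=1$ corresponds to $\beta=2$. By Theorem~\ref{thm:approx}(ii), the scaled mean of every queue fails to converge to its fluid value at some stage.
\end{example}

\subsection{Proofs of the Auxiliary Results in the Proof of Theorem~\ref{thm:approx}}\label{sec:aux2}

By \eqref{eq:fcap}, we can fix $x_0$ such that $\sum_{i\in\cI_k}f_i(x_0)>\lambda_ks/(1-\rho)$ for all $k$.

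\begin{proof}[Proof of Lemma~\ref{lem:fluid}]
For $k=p(i)$, the function $(\mu_k-\lambda_k)b_i$ is nondecreasing and $1$-Lipschitz, and it vanishes at zero. Hence $\cT_i$ is an order-preserving Lipschitz map of $\R_+^K$ into itself. Let $v_i(x)$ be the visit time of stage $i$ in a fluid cycle started at $x$. Then
\begin{equation}\label{eq:balance}
\frac{(\cT(x)-x)_k}{\mu_k}=\rho_k\Big(s+\sum_{i\in\cI}v_i(x)\Big)-\sum_{i\in\cI_k}v_i(x).
\end{equation}

(i) Suppose that $\cT(x)\ge x$. Summing \eqref{eq:balance} over $k$ gives $s+\sum_iv_i(x)\le s/(1-\rho)$, and then
\begin{equation}\label{eq:served}
\mu_k\sum_{i\in\cI_k}v_i(x)\le\frac{\lambda_ks}{1-\rho},
\end{equation}
with equality if $x$ is a fixed point. Since $\mu_kb_i\ge f_i$, queue $k$ must be below $x_0$ at one of its polling epochs in this cycle. Thus $x_k\le x_0+\lambda_ks/(1-\rho)$. The iterates $\cT^m(0)$ are nondecreasing, so they obey this bound and converge to a fixed point.

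(ii) Let $k=p(i)$ and $d=|b_i(x_k)-b_i(y_k)|$. Applying $\cT_i$ to $x$ and $y$ lowers the $k$th term of $\|x-y\|$ by exactly $(1-\rho_k)d$. It raises the sum of the other terms by at most $(\rho-\rho_k)d$. For any fixed point $q$ of $\cT$, we therefore have
\begin{equation}\label{eq:contract}
\|\cT(x)-q\|\le\|x-q\|-(1-\rho)\sum_i|v_i(x)-v_i(q)| .
\end{equation}
If the last sum vanishes, then \eqref{eq:balance} shows that $x$ is also a fixed point. This proves (ii).

(iii) Let $x$ and $q$ be fixed points with $x_k\ne q_k$. By \eqref{eq:contract} they have the same visit times, so their trajectories differ by $x-q$ at every polling epoch. Each $f_i$ with $i\in\cI_k$ is then constant on a nondegenerate interval that contains $q_k(a_i)$. If $f_i$ is convex, its value there is $0$. If it is concave, its value there is $f_i(\infty)$. Under either hypothesis, this contradicts equality in \eqref{eq:served}.
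\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quota}]
Fix $c>0$ and $\ep\in(0,1)$. By \eqref{eq:quota} and Chebyshev's inequality, for all large $n$,
\[
\PP\big(\bar G_i\ge(1-\ep)f_i(\bar X_i)\mid\cH_i\big)\ge1-\ep\quad\text{on }\{f_i(\bar X_i)\ge c\}.
\]
We have $J_i\wedge X_i\ge G_i$ and $f_i(x_0)\le x_0$. Thus Assumption~\ref{as:cap} holds with $d_i=(1-\ep)^2f_i(x_0)$ for small $\ep$. The same display gives \eqref{eq:expL} at a stage with $f_i(x)\asymp x^{\gamma_k}$.

It remains to prove \eqref{eq:expU}. By \eqref{eq:quota}, $\E[\bar G_i\mid\cH_i]\le C(1+f_i(\bar X_i))$, which settles gated stages. At an exhaustive stage, $W_k$ never falls more than $(G_i+\lambda_k^uu)/(n\mu_k)$ below its value at $A_i$. By Lemma~\ref{lem:step}(i), each service lowers it in conditional mean by at least $(1-\rho_k^u)/(n\mu_k)$. Optional stopping gives
\[
(1-\rho_k^u)\,\E[J_i\mid\cH_i]\le\E[G_i\mid\cH_i]+\lambda_k^uu,
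\]
and \eqref{eq:expU} follows.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under a capacity condition, the order $\alpha+1-\gamma$ governs the existence of the $\alpha$th moment of a queue with service exponent $\gamma$. For quota policies with a unique PE, the same order determines whether the fluid approximation of that moment is asymptotically exact. Neither result requires Poisson arrivals, the branching property or exponential moments.

Three questions remain. For an individual queue that is not of gated type, we have not found the weakest condition on its own service time, although Corollary~\ref{cor:exist} is exact for the system as a whole. We have not determined the rate of convergence in Theorem~\ref{thm:approx}. Finally, we have not treated waiting times or higher moments of the visit times.

\end{document}
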